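# Approximate Symmetric Capacity of Symmetric Deterministic Broadcast Channels with Stale State Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim, Chia, and El Gamal found the largest symmetric rate of the Shayevitz–Wigger scheme for two-receiver symmetric broadcast channels whose state is known at the receivers and strictly causally at the transmitter. This paper supplies converses to their theorem for symmetric channels that are deterministic given the state. Their rate is always at least $7/8$ of the physically degraded upper bound, and the constant $7/8$ in this comparison is best possible. We then prove a new single-letter upper bound. For a class of products of random permutation channels, it shows that their rate is within half a bit per component of the symmetric capacity, although the degraded bound can exceed the capacity by an unbounded amount. Finally, we find the symmetric capacity of a family of symmetric deterministic channels on which their rate falls short by a constant factor.

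## I. Introduction

A transmitter that learns the state of a broadcast channel with a delay cannot adapt to the current state, but it can work out what each receiver has already observed. When the outputs are functions of the input and the state, such stale state information is equivalent to complete output feedback.

Dueck [2] showed that feedback can increase broadcast rates, and Shayevitz and Wigger [3] developed his idea into a general coding scheme. Other achievable regions are due to Venkataramanan and Pradhan [4], Wu and Wigger [5], and He, Yang, and Piantanida [6]. The standard converse gives one receiver the output of the other, which makes the channel physically degraded and feedback useless [7], [8]. This *degraded bound* is tight for the erasure and finite field channels of [9]–[11].

Kim, Chia, and El Gamal [1] derived an expression for the largest symmetric rate $R_{\rm sym}$ of the Shayevitz–Wigger scheme on symmetric channels. They recovered the examples of Maddah-Ali and Tse [10] from it, and they showed that superposition coding can outperform the scheme of [10]. They asked whether $R_{\rm sym}$ is the symmetric capacity $C_{\rm sym}$ of every symmetric deterministic channel, and for which classes of channels it is optimal.

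We compare $R_{\rm sym}$, $C_{\rm sym}$, and the degraded bound $\bar C$ on symmetric deterministic channels, with the following results.

- The infimum of $R_{\rm sym}/\bar C$ is exactly $7/8$ (Theorem 2). In particular, the expression in [1] determines $C_{\rm sym}$ to within a factor of $8/7$.
- There is a single-letter upper bound that can be strictly smaller than $\bar C$ (Theorem 3). For products of $L$ permutation channels with comparable parameters, it gives $C_{\rm sym}\le R_{\rm sym}+L/2$ (Theorem 4), while $\bar C-C_{\rm sym}$ is unbounded already for $L=2$.
- There are channels with $C_{\rm sym}=4\log q$ and $R_{\rm sym}\le\frac{43}{11}\log q+\frac12$, for every prime power $q$ (Theorem 5). The first question above thus has a negative answer.

Our converses use conditionally independent copies, as in Zhang and Yeung [12], arranged in a four-cycle, as in entropy proofs of subgraph counting inequalities [13]. Comparing several runs of a protocol through rectangles is also the basis of lower bounds for private simultaneous messages [14], [15]. The code in Theorem 5 mixes the two messages before sending them and repairs the mixture later, an idea from erasure channel coding [11], [16].

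Section II gives the definitions and recalls the results of [1]. Section III determines the worst-case ratio. Section IV proves the new upper bound, which Section V applies to permutation channels. Section VI shows that the Shayevitz–Wigger scheme is suboptimal. Two longer proofs are in the appendices.

## II. Definitions

All alphabets are finite and logarithms are to base 2. The state sequence is i.i.d. with pmf $p(s)$. The messages $M_1,M_2$ are independent and uniform on $[1:2^{nR}]$. The encoder sends $x_i(M_1,M_2,S^{i-1})$ at time $i$, and receiver $j$ estimates $M_j$ from $(Y_j^n,S^n)$. The symmetric capacity $C_{\rm sym}$ is the supremum of the rates $R$ at which the probability of error can be made to vanish.

**Definition 1.** A channel is *symmetric deterministic* [1] if $Y_j=y_j(X,S)$ for $j=1,2$, and there is a bijection $\pi$ of the states with $p(\pi(s))=p(s)$ and $y_1(x,s)=y_2(x,\pi(s))$. It is *exchangeable* if $\pi$ can be chosen so that also $y_2(x,s)=y_1(x,\pi(s))$.

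All channels below are symmetric deterministic. For such channels,
$$H(Y_1|U,S)=H(Y_2|U,S)\quad\text{whenever $(U,X)$ is independent of $S$.}\tag{1}$$
We write $H_0=H(Y_1|S)$ for the input pmf under consideration.

**Definition 2.** The *$(m,q)$ permutation channel* has input alphabet $[1:m]\times[1:q]^2$. Its state is a uniformly random permutation $\sigma$ of this alphabet, and $Y_j=(Z_0,Z_j)$, where $(Z_0,Z_1,Z_2)=\sigma(X)$. A *product* of channels uses them in parallel with independent states.

Products of permutation channels are exchangeable. The $(m,1)$ channel is a noiseless common link. The $(1,q)$ channel is the finite field channel of [10] with an arbitrary bijection in place of the invertible matrix.

We now recall the known bounds. Let $\mathbf U=(U_0,U_1,U_2)$. Let $(Q,\mathbf U)$ be independent of $S$, let $X=x(Q,\mathbf U)$, and let $(V_0,V_1,V_2)$ be generated from $(Q,\mathbf U,S)$. Define
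$$\begin{aligned}\Psi_j(\lambda)={}&I(U_j;Y_j,V_j|U_0,Q,S)+\lambda I(U_0;Y_j,V_j|Q,S)-\tfrac12I(U_1;U_2|U_0,Q)\\&-I(\mathbf U;V_j|V_0,Y_j,Q,S)-\lambda I(\mathbf U;V_0|Y_j,Q,S).\end{aligned}$$

**Theorem 1** ([1, Theorem 2]). *The largest symmetric rate of the Shayevitz–Wigger scheme is*
$$R_{\rm sym}=\sup\,\min\{\Psi_1(1/2),\Psi_1(1)\},$$
*where the supremum is over symmetric auxiliaries.*

Auxiliaries are symmetric if their law and the function $x$ are unchanged when the indices 1 and 2 are swapped, $\pi$ is applied to $S$, and $Q$ is suitably relabeled. We use only the consequence $\Psi_1=\Psi_2$.

By [1, Proposition 2], superposition coding gives
$$R_{\rm sym}\ge R_{\rm sp}:=\max_{p(u,x)}\min\Big\{\tfrac12H_0+\tfrac14H(Y_2|Y_1,U,S),\ \tfrac12H_0+\tfrac12I(U;Y_1|S)\Big\}.\tag{2}$$
The degraded bound [7], [8] (see also [1, Section V]) is
$$C_{\rm sym}\le\bar C:=\max_{p(u,x)}\min\{I(U;Y_1|S),\ H(Y_1,Y_2|U,S)\}.\tag{3}$$

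## III. Worst-case ratio for the Shayevitz–Wigger scheme

We first bound the expression in Theorem 1 for auxiliaries of arbitrary size. Let $K$ be any function of $X$ that each receiver can compute from its output and the state. Put $G=(Q,U_0)$, $W=(V_0,K)$, and $\Omega=(G,S,W)$, and define
$$\eta_j=H(Y_j|\Omega),\quad \eta=\eta_1+\eta_2,\quad \beta=I(U_1,Y_1;U_2,Y_2|\Omega),\quad \Gamma=I(U_1,U_2;W|G,S).$$

**Lemma 1.** *For any symmetric auxiliaries, $R=\min\{\Psi_1(1/2),\Psi_1(1)\}$ satisfies*
$$2R\le H_0+\eta/2-\beta,\tag{4}$$
$$2R\le 2H_0-\Gamma-\beta.\tag{5}$$

*Proof.* All terms in this proof are conditioned on $(Q,S)$. Replacing $V_j$ by $(V_0,V_j)$ cannot decrease $\Psi_j$. For $\lambda\le1$,
$$I(U_j;V_j|U_0,V_0,Y_j)+\lambda I(U_0;V_j|V_0,Y_j)\le I(\mathbf U;V_j|V_0,Y_j),$$
so replacing $(V_0,V_j)$ by $V_0$ cannot decrease it either. Since $Y_j$ is a function of $\mathbf U$, we have $I(\mathbf U;V_0|Y_j)=I(\mathbf U;Y_j,V_0)-H(Y_j)$. Hence
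$$\Psi_j(\lambda)\le\lambda H_0+I(U_j;Y_j,W|U_0)-\tfrac12I(U_1;U_2|U_0)-\lambda(\Gamma+\eta_j).$$
Moreover,
$$\sum_jI(U_j;Y_j,W|U_0)-I(U_1;U_2|U_0)=H(U_1,U_2|U_0)-\sum_jH(U_j|Y_j,W,U_0)=\Gamma+\eta-\beta.$$
Thus $\Psi_1(\lambda)+\Psi_2(\lambda)\le2\lambda H_0+(1-2\lambda)\Gamma+(1-\lambda)\eta-\beta$. Take $\lambda=1/2$ and $\lambda=1$. ∎

**Example 1.** Consider the product of the $(q^2,1)$ and $(1,q)$ permutation channels. In (3), take $X$ uniform and let $U$ be the input of the common link. This gives $\bar C\ge2\log q$.

**Proposition 1.** *For Example 1,*
$$R_{\rm sym}\le\tfrac32\log q+\tfrac14\log(2q+2)+\log(1+7\log q).$$

Appendix A contains the proof.

**Theorem 2.** *Every symmetric deterministic channel satisfies*
$$\tfrac78\bar C\le R_{\rm sp}\le R_{\rm sym}\le C_{\rm sym}\le\bar C.$$
*The infimum of $R_{\rm sym}/\bar C$ over such channels with $\bar C>0$ is $7/8$.*

*Proof.* Let $p(u,x)$ attain (3). Put $c=I(U;Y_1|S)$, $b=H(Y_1|U,S)$, and $h=H(Y_1,Y_2|U,S)$. Then $c,h\ge\bar C$, and $b\ge h/2$ by (1). The first term in (2) is
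$$\frac c2+\frac b4+\frac h4\ge\frac c2+\frac{3h}8\ge\frac78\bar C,$$
and the second is $c+b/2\ge\bar C$. In Example 1, Proposition 1 gives $R_{\rm sym}\le(7/4+o(1))\log q$ as $q\to\infty$, while $\bar C\ge2\log q$. ∎

## IV. Rectangle upper bound

To decide which of the two bounds in Theorem 2 is loose, we need a different converse.

**Definition 3.** A *rectangle* is a tuple $(S,X_{11},X_{12},X_{21},X_{22})$ in which the four pairs $(X_{ab},S)$ have a common pmf $p(x)p(s)$ and, almost surely,
$$\begin{aligned}Y_1&:=y_1(X_{11},S)=y_1(X_{12},S),&\quad Y_1'&:=y_1(X_{21},S)=y_1(X_{22},S),\\Y_2&:=y_2(X_{11},S)=y_2(X_{21},S),&Y_2'&:=y_2(X_{12},S)=y_2(X_{22},S).\end{aligned}$$
It is *ordered* if $\mathrm P\{f(X_{21})\ne f(X_{11})\}\le\mathrm P\{f(X_{12})\ne f(X_{11})\}$ for every function $f$ of the input.

Each input of a rectangle is independent of the state, but the four together need not be. Write
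$$\Delta_j=H(Y_j'|Y_j,S),\qquad I_2=I(X_{11},X_{12};S),\qquad I_4=I(X_{11},X_{12},X_{21},X_{22};S).$$

We obtain rectangles from the following standard construction.

**Lemma 2.** *Given $(A,B,\Omega)$, let $B'$ be a conditionally independent copy of $B$ given $(A,\Omega)$. Then let $A'$ be a conditionally independent copy of $A$ given $(B,B',\Omega)$. The triples $(A,B',\Omega)$, $(A',B,\Omega)$, and $(A',B',\Omega)$ have the law of $(A,B,\Omega)$, and*
$$H(A'|A,B,B',\Omega)=H(A|B,\Omega)+H(B|A,\Omega)-H(B'|B,\Omega),\tag{6}$$
$$I(A;B,B'|\Omega)\le2I(A;B|\Omega).\tag{7}$$

*Proof.* By construction, $(A,B',\Omega)$ has the law of $(A,B,\Omega)$, and $(A',B,B',\Omega)$ has the law of $(A,B,B',\Omega)$. The left side of (6) is $H(A|B,B',\Omega)=H(A,B'|B,\Omega)-H(B'|B,\Omega)$. Both (6) and (7) now follow from the independence of $B$ and $B'$ given $(A,\Omega)$. ∎

**Theorem 3.** *For every symmetric deterministic channel, there is a rectangle such that $R=C_{\rm sym}$ satisfies*
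$$4R\le2H_0+\Delta_1+\Delta_2,\tag{8}$$
$$R\le H_0-I_2,\tag{9}$$
$$4R\le3H_0+\Delta_2-I_4.\tag{10}$$
*If the channel is exchangeable, the rectangle can be taken to be ordered.*

*Proof.* Consider codes of rate $R$ with vanishing probability of error, so that $H(M_j|Y_j^n,S^n)\le n\epsilon_n$ with $\epsilon_n\to0$. Apply Lemma 2 with
$$A=(M_1,Y_1^n),\qquad B=(M_2,Y_2^n),\qquad\Omega=S^n.$$
Let $X_{11}^n,X_{12}^n,X_{21}^n,X_{22}^n$ be the inputs that the encoder produces under $S^n$ from $(M_1,M_2)$, $(M_1,M_2')$, $(M_1',M_2)$, $(M_1',M_2')$. By the equality of laws in Lemma 2, their outputs are the sequences recorded in $A,A',B,B'$. Sampling at an independent uniform time therefore gives a rectangle.

Put $\alpha=2R-H_0-\epsilon_n$. We have $H(A,B|S^n)=2nR$, while $H(A|S^n)$ and $H(B|S^n)$ are at most $n(H_0+\epsilon_n)$. Hence
$$H(A|B,S^n)\ge n\alpha,\qquad H(B'|A,B,S^n)=H(B|A,S^n)\ge n\alpha.\tag{11}$$
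Fano's inequality also gives $H(A'|A,S^n)\le n(\Delta_1+\epsilon_n)$ and $H(B'|B,S^n)\le n(\Delta_2+\epsilon_n)$. By (6),
$$n(\Delta_1+\epsilon_n)\ge H(A'|A,B,B',S^n)\ge n(2\alpha-\Delta_2-\epsilon_n).\tag{12}$$
This is (8), up to $O(\epsilon_n)$.

Let $\mathbf M=(M_1,M_2,M_1',M_2')$. The four inputs at time $i$ are functions of $(\mathbf M,S^{i-1})$, and the states are i.i.d. Therefore
$$I(\mathbf M;S^n)=\sum_iI(\mathbf M,S^{i-1};S_i)\ge nI_4.$$
On the other hand, $(\mathbf M,S^n)$ determines $A,B,A',B'$. By (11) and (12),
$$I(\mathbf M;S^n)\le4nR-H(A,B,B',A'|S^n)\le n(2R-3\alpha+\Delta_2+\epsilon_n).$$
This gives (10) up to $O(\epsilon_n)$. The same argument for $(M_1,M_2,M_2')$ gives $I_2\le R-\alpha$, which is (9) up to $\epsilon_n$.

Suppose now that the channel is exchangeable. Repeat the construction with the receivers in opposite roles: first copy $A$ given $(B,S^n)$ to get $\bar A$, and then copy $B$ given $(A,\bar A,S^n)$. Call the resulting inputs $\bar X_{ab}$. By exchangeability, $\hat S=\pi(S)$ and $\hat X_{ab}=\bar X_{ba}$ form a rectangle with the same $p(x)$ that also satisfies (8)–(10) up to $O(\epsilon_n)$. So does the equal mixture of the two rectangles, because $\Delta_1,\Delta_2$ are concave and $I_2,I_4$ are convex in the conditional pmf of the inputs given $S$.

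To see that the mixture is ordered, fix $f$ and define
$$c(Z)=\frac1n\sum_i\mathbb E\sum_v\mathrm P\{f(X_i)=v\mid Z,S^n\}^2.$$
Under the mixture,
$$\mathrm P\{f(X_{21})=f(X_{11})\}=\frac{c(B,B')+c(A,\bar A)}2,\qquad\mathrm P\{f(X_{12})=f(X_{11})\}=\frac{c(A)+c(B)}2.$$
The first quantity is at least the second by Jensen's inequality.

The pmfs of rectangles, and of ordered rectangles, form compact sets. Let $n\to\infty$ and then $R\to C_{\rm sym}$ along convergent subsequences. ∎

To evaluate the bound, we use the following fact. If $S\in\mathcal E(Z)$ almost surely, for sets of states $\mathcal E(z)$, then
$$I(Z;S)\ge\mathbb E\big[-\log p_S(\mathcal E(Z))\big].\tag{13}$$
Indeed, a pmf supported on $\mathcal E$ has relative entropy at least $-\log p_S(\mathcal E)$ with respect to $p_S$.

## V. Permutation channels

Consider a product of permutation channels with parameters $(m_k,q_k)$, $k\in[1:L]$, where $q_k\ge3$. Put
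$$a_k=\log(m_kq_k),\qquad d_k=\log q_k,\qquad\kappa_k=a_k/d_k\ge1,\qquad a=\sum_ka_k,$$
and define
$$\rho(\kappa)=\frac{2(\kappa+1)a+\sum_k(\kappa d_k-a_k)^+}{4\kappa+2},\qquad R^*=\min_k\rho(\kappa_k).$$

**Theorem 4.** *Suppose that every $q_k\ge3$ and that $3\max_k\kappa_k\le5\min_k\kappa_k+2$. The latter holds in particular if every $m_k\le q_k^{4/3}$. Then*
$$R^*\le R_{\rm sp}\le R_{\rm sym}\le C_{\rm sym}\le R^*+L/2.$$

*Proof.* In (2), take $X$ uniform. Let $U$ erase the $k$th component of $X$ with probability $\theta_k$, independently of $X$, and reveal it otherwise. The two terms of (2) become
$$\tfrac12a+\tfrac14\sum_kd_k\theta_k\qquad\text{and}\qquad a-\tfrac12\sum_ka_k\theta_k.$$
The first is the smaller when all $\theta_k=0$ and the larger when all $\theta_k=1$. Raise the $\theta_k$ from 0 to 1 one at a time, in increasing order of $\kappa_k$, until the terms are equal. Let $\kappa$ be the parameter of the component at which this happens. Adding $4\kappa$ times the first term to twice the second shows that their common value is $\rho(\kappa)\ge R^*$.

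For the converse, take the ordered rectangle of Theorem 3. Let $r_{jk}$ be the probability that $Y_j$ and $Y_j'$ differ in component $k$, and now put $\theta_k=r_{1k}+r_{2k}$. In each component, the two outputs and the state determine the input, so ordering gives $r_{2k}\ge r_{1k}$. All four inputs produce the same $Z_0$. Hence
$$H_0\le a,\qquad\Delta_j\le\sum_k(1+r_{jk}d_k).\tag{14}$$

Consider one component, with $N=mq^2$ inputs. Two fixed distinct inputs give the same output at a given receiver with probability $(q-1)/(N-1)\le1/(mq)$. Four fixed distinct inputs satisfy the equalities of Definition 3 with probability
$$\frac{mq^2(q-1)^2}{N(N-1)(N-2)(N-3)}\le\frac1{m^3q^4}.$$
This follows from $(1-1/q)^2\le\prod_{i=1}^3(1-i/q^2)$, which holds by inspection for $q=3$ and from the lower bound $1-6/q^2$ on the product for $q\ge4$.

The four inputs are distinct in any component in which both $Y_1\ne Y_1'$ and $Y_2\ne Y_2'$. In component $k$, this has probability at least $(\theta_k-1)^+$. Since the component states are independent, (13) yields
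$$I_2\ge\sum_ka_kr_{2k},\qquad I_4\ge\sum_k\big[a_k\theta_k+(a_k+d_k)(\theta_k-1)^+\big].\tag{15}$$

Let $R=C_{\rm sym}$. From (8) and (14),
$$4R\le2a+2L+\sum_kd_k\theta_k.\tag{16}$$
Add (9) and (10), and use (14), (15), and $(a_k-d_k)r_{2k}\ge(a_k-d_k)\theta_k/2$. After doubling, we get
$$10R\le8a+2L-\sum_k\big[(3a_k-d_k)\theta_k+2(a_k+d_k)(\theta_k-1)^+\big].\tag{17}$$
Fix $\kappa\in\{\kappa_1,\dots,\kappa_L\}$ and add $3\kappa-1$ times (16) to (17):
$$(12\kappa+6)R\le6(\kappa+1)a+6\kappa L+\sum_k\big[3(\kappa d_k-a_k)\theta_k-2(a_k+d_k)(\theta_k-1)^+\big].$$
The hypothesis gives $3(\kappa d_k-a_k)\le2(a_k+d_k)$, so the $k$th summand is at most $3(\kappa d_k-a_k)^+$. Thus $R\le\rho(\kappa)+L/2$. ∎

**Example 2.** For the product of the $(1,q)$ and $(q,q)$ channels with $q\ge3$, we have $(\kappa_1,\kappa_2)=(1,2)$, and Theorem 4 gives
$$1.9\log q\le R_{\rm sym}\le C_{\rm sym}\le1.9\log q+1.$$
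Taking $X$ uniform and $U$ equal to its second component gives $\bar C\ge2\log q$. The degraded bound is therefore responsible for all but at most one bit of the gap $\bar C-R_{\rm sym}$.

**Remark 1.** Theorem 4 does not cover Example 1, but Theorem 3 still improves on $\bar C$ there. Let $q\ge3$, and let $\theta=r_1+r_2$ for the $(1,q)$ component. Then $H_0\le3\log q$, $\Delta_2\le\log q$, and $\Delta_1+\Delta_2\le\theta\log q+2$. As in (15), $I_4\ge(3\theta-2)\log q$. Adding three times (8) to (10) gives
$$C_{\rm sym}\le\tfrac{15}8\log q+\tfrac38.$$

## VI. Suboptimality of the Shayevitz–Wigger scheme

**Example 3.** Let $\mathbb F$ be the field with $q$ elements, and let $X=(K,E,T)\in\mathbb F^4\times\mathbb F^2\times\mathbb F^4$. The state consists of an index $J\in\{1,2\}$, an invertible $4\times4$ matrix $\Lambda$, and two functions $\gamma_1,\gamma_2:\mathbb F^2\to\mathbb F$, all independent and uniform. Write $\Lambda T=(T_0,T_1,T_2)\in\mathbb F^2\times\mathbb F\times\mathbb F$. The outputs are
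$$Y_j=(K,E_j,Z_j),\qquad E_j=E\cdot\mathbf 1\{J=j\},\qquad Z_j=T_j+\gamma_j(T_0).$$
The channel is exchangeable: let $\pi$ swap the two values of $J$, the last two rows of $\Lambda$, and the two functions.

**Theorem 5.** *For Example 3,*
$$C_{\rm sym}=4\log q\qquad\text{and}\qquad R_{\rm sym}\le\tfrac{43}{11}\log q+\tfrac9{22}.$$
*In particular, $R_{\rm sym}<C_{\rm sym}$ for every prime power $q\ge23$.*

*Proof.* Given the state, $(Y_1,Y_2)$ takes at most $q^8$ values, so $C_{\rm sym}\le4\log q$.

To deliver $M_1,M_2\in\mathbb F^4$, the encoder uses one input component in each of three consecutive transmissions.

1. At time $i$, it sends $T=M_1-M_2$.
2. Having learned $\Lambda$, it sends $E=T_0$ at time $i+1$. One receiver obtains $T_0$. In the identity
$$T=\Lambda^{-1}(0,Z_1,0)+\Lambda^{-1}(0,0,Z_2)+\Lambda^{-1}\big(T_0,-\gamma_1(T_0),-\gamma_2(T_0)\big),$$
each term is now known to one of the receivers. Thus $T=F_1+F_2$, where receiver $j$ knows $F_j$.
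3. At time $i+2$, the encoder knows $F_1$ and $F_2$. It sends $K=M_1-F_1=M_2+F_2$, from which each receiver recovers its message.

Starting a new message pair at each time delivers $n-2$ pairs without error in $n$ transmissions. Hence $C_{\rm sym}=4\log q$. The bound on $R_{\rm sym}$ is proved in Appendix B. ∎

**Remark 2.** Let $K,T\in\mathbb F^2$ and $Y_j=(K,(\Lambda T)_j)$, where $\Lambda$ is a uniform invertible $2\times2$ matrix. Steps 1 and 3 alone give $C_{\rm sym}=2\log q$, while (2) gives $R_{\rm sp}\le\frac74\log q$. For the superposition scheme, the factor $7/8$ is therefore attained against the capacity itself.

## VII. Conclusion

On symmetric deterministic channels, the rate in [1] is at least $7/8$ of the symmetric capacity. On the products in Theorem 4, it is within half a bit per component of the capacity. Neither this rate nor the degraded bound is the capacity in general. Over symmetric deterministic channels with positive capacity, we have shown
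$$\inf\frac{R_{\rm sym}}{\bar C}=\frac78,\qquad\frac78\le\inf\frac{C_{\rm sym}}{\bar C}\le\frac{15}{16},\qquad\frac78\le\inf\frac{R_{\rm sym}}{C_{\rm sym}}\le\frac{43}{44}.$$

We have not settled the following questions.

- What are the exact values of the last two infima?
- Is the symmetric capacity of Example 1 equal to $(7/4+o(1))\log q$?
- Can the condition on the $\kappa_k$ in Theorem 4 be removed?

## Appendix A: Proof of Proposition 1

Fix symmetric auxiliaries with $R\ge0$, and apply Lemma 1 with $K$ equal to the input of the common link. Since $H_0\le3\log q$, (5) gives $\Gamma\le6\log q$. Let $t(G,U_1,U_2)$ be the input of the $(1,q)$ component, so that its outputs are $(Z_1,Z_2)=\sigma(t(G,U_1,U_2))$. By (4), it suffices to prove
$$\eta/2-\beta\le2\log(1+7\log q)+\tfrac12\log(2q+2).\tag{18}$$

Given $\Omega$, let $\nu$ be the pmf of $(U_1,U_2)$, let $p_j$ be the pmf of $Z_j$, and let $\nu_j(\cdot|z)$ be the pmf of $U_j$ given $Z_j=z$. Let $\mu_j$ be the pmf of $U_j$ given $G$ alone, and set $\nu_j(\cdot|z)=\mu_j$ if $p_j(z)=0$. Put $D_j(z)=D(\nu_j(\cdot|z)\,\|\,\mu_j)$. As $(G,U_j)$ is independent of $S$,
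$$\mathbb E\,D_j(Z_j)=I(U_j;Z_j,W|G,S)\le\Gamma+\log q\le7\log q.$$
Define
$$\tilde\nu_j(\cdot|z)=\frac{\nu_j(\cdot|z)+D_j(z)\mu_j}{1+D_j(z)}.$$
Then $\nu_j(\cdot|z)\le(1+D_j(z))\tilde\nu_j(\cdot|z)$, and $D(\tilde\nu_j(\cdot|z)\,\|\,\mu_j)\le1$ by convexity.

Given $\Omega$, draw $2q$ independent samples $U_j^z\sim\tilde\nu_j(\cdot|z)$, for $j=1,2$ and $z\in[1:q]$. Call $(z_1,z_2)$ a *match* if
$$\sigma\big(t(G,U_1^{z_1},U_2^{z_2})\big)=(z_1,z_2).$$
Let $g(z_1,z_2)$ be the conditional probability of this event, and let $N$ be the number of matches. Then
$$\begin{aligned}\eta/2-\beta&=\mathbb E\log\frac{\sqrt{p_1(Z_1)p_2(Z_2)}\;\nu_1(U_1|Z_1)\,\nu_2(U_2|Z_2)}{\nu(U_1,U_2)}\\&\overset{(a)}\le2\log(1+7\log q)+\mathbb E\log\sum_{z_1,z_2}\sqrt{p_1(z_1)p_2(z_2)}\;g(z_1,z_2)\\&\overset{(b)}\le2\log(1+7\log q)+\tfrac12\log\mathbb EN.\end{aligned}$$
Step (a) replaces $\nu_j$ by $(1+D_j)\tilde\nu_j$ and applies Jensen's inequality. Step (b) uses the Cauchy–Schwarz inequality, $g^2\le g$, and Jensen's inequality again.

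Consider the reference law under which $\Omega$ is unchanged but each $U_j^z$ is drawn from $\mu_j$. The actual law has relative entropy at most $2q$ with respect to it. Under the reference law, the table $\big(t(G,U_1^{z_1},U_2^{z_2})\big)_{z_1,z_2}$ is independent of $\sigma$. Any $i$ given pairs are then all matches with probability at most $(q^2-i)!/(q^2)!$, so
$$\mathbb E_{\rm ref}\,2^N=\sum_i\mathbb E_{\rm ref}\binom Ni\le\sum_i\frac1{i!}\le e.$$
The variational inequality for relative entropy gives $\mathbb EN\le2q+\log\mathbb E_{\rm ref}2^N\le2q+2$. This proves (18). ∎

## Appendix B: Proof of the bound on $R_{\rm sym}$ in Theorem 5

Write $\ell=\log q$ and $S^\circ=(\Lambda,\gamma_1,\gamma_2)$.

**Lemma 3.** *Two fixed distinct values of $T$ give the same $Z_j$ with probability at most $1/q$. Four fixed distinct values $t_{11},t_{12},t_{21},t_{22}$ give equal $Z_1$ along each row and equal $Z_2$ along each column with probability at most $7/q^4$.*

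*Proof.* Condition on the matrix $\Lambda_0$ formed by the first two rows of $\Lambda$. The last two rows then restrict to a uniform isomorphism from $\ker\Lambda_0$ to $\mathbb F^2$.

Let $u\ne0$ be the difference of two inputs. If $\Lambda_0u\ne0$, they give the same $Z_j$ with probability $1/q$, even given $\Lambda$ and $\gamma_{3-j}$. If $\Lambda_0u=0$, the probability is $1/(q+1)$. This proves the first claim.

If the four vectors $\Lambda_0t_{ab}$ are distinct, the eight outputs are independent and uniform, and the event in the second claim has probability $q^{-4}$. These vectors fail to be distinct with probability at most $6q^{-2}$. It thus suffices to show that, given any $\Lambda_0$, the probability that $t_{11},t_{12}$ give the same $Z_1$ and $t_{11},t_{21}$ give the same $Z_2$ is at most $q^{-2}$.

This follows from the preceding estimates unless both $t_{11}-t_{12}$ and $t_{11}-t_{21}$ lie in $\ker\Lambda_0$. In that case, the probability is zero if the two differences are proportional, and $(q-1)^2/((q^2-1)(q^2-q))\le q^{-2}$ otherwise. ∎

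Fix symmetric auxiliaries and use the notation of Lemma 1, with $K$ the common input. Then $H_0\le6\ell$ and $\eta\le4\ell$. Apply Lemma 2 to $A=(U_1,Y_1)$, $B=(U_2,Y_2)$, and $\Omega=(G,S,W)$. The inputs formed from $G$ and the pairs $(U_1,U_2)$, $(U_1,U_2')$, $(U_1',U_2)$, $(U_1',U_2')$ make up a rectangle. Denote their last two components by $E_{ab}$ and $T_{ab}$. Put
$$r_j=\mathrm P\{Z_j'\ne Z_j\},\quad\theta=r_1+r_2,\quad\xi_j=H(E|U_j,G),\quad\xi=\tfrac12(\xi_1+\xi_2)\le2\ell.$$
With $\tilde U=(U_1,U_2,U_1',U_2')$, we bound
$$\Phi=2H(U_1,U_2|G)-H(\tilde U|G,S)$$
from both sides.

*Upper bound.* The outputs are functions of $(\tilde U,G,S)$. By (7),
$$H(\tilde U|\Omega)=H(A,B|\Omega)+H(B|A,\Omega)+H(A|B,B',\Omega)\ge2H(U_1,U_2|\Omega)-2\beta.$$
Also, $H(\tilde U|G,S)\ge\Gamma+H(\tilde U|\Omega)$ and $H(U_1,U_2|G)=\Gamma+H(U_1,U_2|\Omega)$. Hence
$$\Phi\le\Gamma+2\beta.\tag{19}$$

*Lower bound.* The triple $(G,U_1,U_2')$ has the law of $(G,U_1,U_2)$ and is independent of $J$. When $J=1$, we have $E_{12}=E_{11}$, which is a function of $(G,U_1,U_2)$. Therefore
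$$H(U_2'|U_1,U_2,G,J)\le H(U_2|U_1,G)-\xi_1/2.$$
Likewise, $E_{21}=E_{11}$ when $J=2$, so
$$H(U_1'|U_1,U_2,G,J)\le H(U_1|U_2,G)-\xi_2/2.$$
It follows that $H(\tilde U|G,J)\le2H(U_1,U_2|G)-\xi$. Since $S^\circ$ is independent of $(G,J)$,
$$\Phi\ge\xi+I(\tilde U;S^\circ|G,J)\ge\xi+I(T_{11},T_{12},T_{21},T_{22};S^\circ).$$
If exactly one of the events $Z_j'\ne Z_j$ occurs, two distinct $T_{ab}$ share an output. If both occur, all four $T_{ab}$ are distinct. By (13) and Lemma 3,
$$\Phi\ge\xi+(3\theta-2)\ell-3.\tag{20}$$

*Combining the bounds.* Given $\Omega$, the common input is known. Bounding the other two output components separately, and using (7), we obtain
$$\begin{aligned}\eta_2-\beta&\le H(Y_2'|A,B,\Omega)\le\xi_1/2+r_2\ell+1,\\\eta_1-2\beta&\le H(Y_1'|A,B,B',\Omega)\le\xi_2/2+r_1\ell+1.\end{aligned}$$
Thus $\theta\ell\ge\eta-3\beta-\xi-2$. Together with (19), (20), and $\xi\le2\ell$, this gives
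$$\Gamma+11\beta\ge3\eta-6\ell-9.$$
Finally, add ten times (4) to (5):
$$22R\le72\ell+5\eta-11\beta-\Gamma\le78\ell+2\eta+9\le86\ell+9.\qquad∎$$
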